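# The data driven satisfiability transition from a single random walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotondo, Pastore and Gherardi found that a linear classifier acting on equally labelled groups of points has a non-monotonic Vapnik-Chervonenkis entropy, with a second critical load above the storage capacity. We give a short proof for groups of any size. The mean number of admissible dichotomies is read off the power of one polynomial. The binomial theorem then gives its decay at fixed dimension, and the law of large numbers gives the transition. The critical exponents are confirmed as well. The published equation for the critical load turns out to be approximate: we prove that it overestimates the threshold, and we give the exact equation. We also derive the underlying recurrence from the geometry of the data, so no mean-field assumption is needed.

---

***Introduction—*** The expressive power of a classifier can be measured by the number of ways in which it can label a sample. The logarithm of this number, the Vapnik-Chervonenkis (VC) entropy, controls the classical bounds on generalization. For linear classifiers and unstructured inputs, both the entropy and the storage capacity have long been known [1,2]. Real inputs, however, come in families of variants that must receive the same label, and most labellings are then irrelevant [3].

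Rotondo, Cosentino Lagomarsino and Gherardi [4] proposed a mean-field recurrence for the number of labellings that respect such families. From it, Rotondo, Pastore and Gherardi [5] concluded that the entropy rises and then falls with the sample size. They also found that in high dimension it changes sign at a load $\alpha_*$ above the capacity. The details are in Ref. [6]. Later work has treated other descriptors of separability [7], replica symmetry breaking [8], and function counting for low-dimensional data [9].

The only derivation of this result that we know is that of Refs. [5,6]. It builds one generating function for each dimension, follows the order and coefficient of a pole through a recursion among these functions, and applies singularity analysis. This gives the asymptotics at fixed dimension, which are then extrapolated to the thermodynamic limit.

Here we sum over the dimension instead of the sample size. The recurrence becomes a geometric progression, no poles need to be tracked, and each limit can be taken directly. We recover the fixed-dimension formula, the transition beyond the capacity, and its exponents. One assertion of Ref. [5] is not recovered, because it is false as an exact statement: the extrapolated equation for $\alpha_*$. For pairs of orthogonal points it gives $4.86$, whereas the transition occurs at $4.54$.

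***Cover's formula as a power of a polynomial—*** The method is already visible for unstructured data. The number $C_{n,p}$ of linear dichotomies of $p$ generic points in $\mathbb R^n$ obeys $C_{n,p+1}=C_{n,p}+C_{n-1,p}$, with $C_{n,1}=2$ for $n\ge1$ and $C_{0,p}=0$ [1]. In terms of

$$G_p(x)=\sum_{n\ge1}C_{n,p}\,x^{n-1},$$

this says that $G_1=2/(1-x)$ and $G_{p+1}=(1+x)G_p$. Hence $G_p=2(1+x)^{p-1}/(1-x)$, which is Cover's formula $C_{n,p}=2\sum_{j<n}\binom{p-1}{j}$. Data structure replaces $1+x$ by another polynomial.

***VC entropy of multiplets—*** Fix a multiplet of unit vectors $\xi_1,\dots,\xi_k\in\mathbb R^n$ with overlaps $\xi_a\cdot\xi_b=\rho_{ab}$. The data are $p$ copies $\xi^\mu_a=Q_\mu\xi_a$, where the $Q_\mu$ are independent uniform orthogonal matrices. An admissible dichotomy is a labelling $\sigma\in\{\pm1\}^p$ for which some $w$ satisfies $\sigma^\mu w\cdot\xi_a^\mu>0$ for all $\mu,a$. We assume that the multiplet lies in an open half-space, since otherwise there is no such labelling. As in Ref. [5], $C_{n,p}$ is the mean number of admissible dichotomies and $\mathcal H_{n,p}=\log C_{n,p}$ is the VC entropy.

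The analysis of Ref. [5] starts from the recurrence

$$C_{n,p+1}=\sum_{l=0}^k\theta_l\,C_{n-l,p},\qquad C_{n,p}=0\ \text{ for } n\le0.\tag{1}$$

Write $\Theta(x)=\sum_l\theta_lx^l$ for the coefficients, and $b_i=C_{i+1,1}$, $B(x)=\sum_{i\ge0}b_ix^i$ for the initial values. In Refs. [5,6], $b_i=2$ and

$$\Theta(x)=(1+x)\prod_{j=2}^k\big[\psi_j+(1-\psi_j)x\big],\tag{2}$$

where the $\psi_j\in(0,1]$ depend on the overlaps. For doublets of overlap $\rho$, one has $\psi_2=1-\pi^{-1}\arccos\rho$. We need only the following properties:

$$\theta_l\ge0,\quad \theta_0,\theta_1>0,\quad \Theta(1)=2;\qquad b_i>0,\quad b_i=2\ \text{ for large } i.\tag{3}$$

Structured data have $\theta_0<1$, and unstructured data have $\theta_0=1$. We show at the end that the true mean count satisfies Eqs. (1) and (3), for every $k$ and all overlaps.

For $0<t\le1$, consider a random step that takes the value $l$ with probability $q_l=\theta_lt^l/\Theta(t)$. Its mean is $m(t)=t\Theta'(t)/\Theta(t)$ and its variance is $v(t)=t\,m'(t)$. Set

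$$s(t)=\log\Theta(t)-m(t)\log t.\tag{4}$$

**Theorem.** *Let $C_{n,p}$ satisfy Eqs. (1) and (3).*

*(a) At fixed $n$, as $p\to\infty$,*

$$C_{n,p}\sim b_0\binom{p+n-1}{n-1}\,\theta_1^{\,n-1}\theta_0^{\,p-n}.\tag{5}$$

*If $\theta_0<1$, the entropy tends to $-\infty$. It is then non-monotonic in $p$ for all large $n$, and for all $n>k$ when $b_i\equiv2$.*

*(b) As $n\to\infty$ with $p/n\to\alpha>0$,*

$$\frac{\mathcal H_{n,p}}{n}\to h(\alpha)=\min_{0<t\le1}\big[\alpha\log\Theta(t)-\log t\big].\tag{6}$$

*The storage capacity, where the limit of $2^{-p}C_{n,p}$ drops from $1$ to $0$, is $\alpha_{\rm c}=1/m(1)$. If $\theta_0=1$, then $h>0$ at every load. If $\theta_0<1$, the equations*

$$s(t_*)=0,\qquad \alpha_*=1/m(t_*)\tag{7}$$

*determine a unique load $\alpha_*>\alpha_{\rm c}$, with $h>0$ below it and $h<0$ above it.*

*(c) Let $\theta_0<1$ and $\hat\alpha=(p/n-\alpha_*)/\alpha_*$. As $n\to\infty$ with $n\hat\alpha$ bounded,*

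$$C_{n,p}\sim n^{-1/2}F(n\hat\alpha),\qquad F(y)=\frac{B(t_*)\,t_*^{\,y+1}}{\Theta(t_*)\sqrt{2\pi\alpha_*v(t_*)}}.\tag{8}$$

*This is the scaling form $n^{-\beta/\nu}F(\hat\alpha n^{1/\nu})$ with $\beta=1/2$ and $\nu=1$.*

With $b_0=2$ and $p=\alpha n$, the right side of Eq. (5) is the expression $C(\alpha;n)$ of Ref. [5].

***Non-monotonicity via the binomial theorem—*** Equation (1) says that $G_{p+1}=\Theta\,G_p$. Writing $[x^j]$ for the coefficient of $x^j$, we get

$$C_{n,p}=[x^{n-1}]\,B(x)\,\Theta(x)^{p-1}.\tag{9}$$

Put $\Theta=\theta_0+xR$, so that $R(0)=\theta_1$, and expand the power:

$$C_{n,p}=\sum_{j=0}^{n-1}\binom{p-1}{j}\theta_0^{\,p-1-j}\,[x^{n-1-j}]\,BR^{\,j}.$$

Term $j$ is $\theta_0^p$ times a polynomial in $p$ of degree at most $j$. The last term, $b_0\binom{p-1}{n-1}\theta_0^{p-n}\theta_1^{n-1}$, therefore dominates. Since $\binom{p-1}{n-1}\sim\binom{p+n-1}{n-1}$, this is Eq. (5).

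For $\theta_0<1$ the count thus tends to zero. It rises at first, because $C_{n,1}=2$ and $C_{n,2}=2\Theta(1)=4$ for the values of $n$ in the statement. This proves (a).

***Transition point via a biased random walk—*** In Ref. [4] the recurrence for doublets was read as a random walk, whose typical endpoint gives the capacity. The second transition is governed by atypical endpoints. We reach them by biasing the steps, which is Cramér's classical device [10].

Let $X$ be the sum of $p-1$ independent steps with law $(q_l)$. Then $\Pr[X=j]=t^j\,\Theta(t)^{1-p}\,[x^j]\Theta^{p-1}$. For every $t\in(0,1]$, Eq. (9) becomes

$$C_{n,p}=\Theta(t)^{p-1}\,\big\langle\, b_{n-1-X}\;t^{-X}\,\mathbf 1_{X<n}\big\rangle .\tag{10}$$

At $t=1$, the weak law of large numbers shows that $2^{-p}C_{n,p}$ tends to $1$ if $\alpha m(1)<1$ and to $0$ if $\alpha m(1)>1$. This identifies $\alpha_{\rm c}$.

The $b_i$ lie between two positive constants, so Eq. (10) also gives

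$$\begin{aligned}\limsup\ \mathcal H_{n,p}/n&\le\alpha\log\Theta(t)-\log t&&\text{for all } t\in(0,1],\\ \liminf\ \mathcal H_{n,p}/n&\ge\alpha\,s(t)&&\text{if }\alpha\, m(t)<1.\end{aligned}\tag{11}$$

The first line uses $t^{-X}\le t^{-n}$ for $X<n$. For the second, restrict the average to the event $(m(t)-\varepsilon)p\le X<n$, whose probability tends to $1$, and then let $\varepsilon\to0$.

The two bounds meet. Since $q_0,q_1>0$, the variance is positive, so $m$ increases strictly from $m(0^+)=0$ to $m(1)=1/\alpha_{\rm c}$. Let $t_\alpha=1$ if $\alpha\le\alpha_{\rm c}$, and let $t_\alpha$ solve $\alpha m(t)=1$ otherwise. In both cases the upper bound at $t_\alpha$ equals $\alpha s(t_\alpha)$, and the lower bound tends to this value as $t\uparrow t_\alpha$. This proves Eq. (6), with

$$h(\alpha)=\alpha\,s(t_\alpha).$$

It remains to find the sign of $s$. On $(0,1)$ we have $s'(t)=-m'(t)\log t>0$, so $s$ increases strictly from $\log\theta_0$ to $\log2$. If $\theta_0=1$, it is positive throughout. If $\theta_0<1$, it has a single zero $t_*\in(0,1)$, and $t_*<1$ gives $\alpha_*>\alpha_{\rm c}$. Finally, $t_\alpha-t_*$ has the sign of $\alpha_*-\alpha$. This proves (b).

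The critical window follows from the same identity by a standard local estimate, as in the work of Bahadur and Ranga Rao [11]. Take $t=t_*$ and $y=n\hat\alpha$, so that $p=\alpha_*(n+y)$. Equation (7) gives $\Theta(t_*)^{\alpha_*}=t_*$ and $\langle X\rangle=n+O(1)$. Hence Eq. (10) reads

$$C_{n,p}=\frac{t_*^{\,y+1}}{\Theta(t_*)}\sum_{i\ge0}b_i\,t_*^{\,i}\,\Pr[X=n-1-i].$$

Let $N=p-1$, and let $\phi$ be the characteristic function of a centred step. Fourier inversion gives

$$\sqrt N\,\Pr[X=j]=\int_{-\pi\sqrt N}^{\pi\sqrt N}\frac{du}{2\pi}\;\phi\big(u/\sqrt N\big)^N e^{-\mathrm i u(j-\langle X\rangle)/\sqrt N}.$$

On $[-\pi,\pi]$ we have $|\phi(u)|^2\le1-2q_0q_1(1-\cos u)\le e^{-\delta u^2}$ for some $\delta>0$. The integrand is thus dominated by $e^{-\delta u^2/2}$, and it tends to $e^{-vu^2/2}$ when $j-\langle X\rangle$ is bounded. So $\sqrt N\Pr[X=n-1-i]$ is bounded uniformly in $i$, and tends to $(2\pi v)^{-1/2}$ for each $i$. Dominated convergence in the sum, with $N\sim\alpha_*n$, gives Eq. (8). This completes the proof of the theorem. ∎

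***Comparison with the extrapolated critical load—*** If one sets $p=\alpha n$ on the right side of Eq. (5), Stirling's formula gives the growth rate

$$\tilde h(\alpha)=S(\alpha)+(\alpha-1)\log\theta_0+\log\theta_1,\tag{12}$$

where $S(\alpha)=(\alpha+1)\log(\alpha+1)-\alpha\log\alpha$. Reference [5] places the transition at the largest zero $\tilde\alpha$ of $\tilde h$. However, the terms discarded in Eq. (5) matter when $p$ is proportional to $n$.

Orthogonal doublets give an explicit counterexample. Here $\Theta=(1+x)^2/2$, and with $b_i\equiv2$ the solution of Eq. (1) is

$$C_{n,p}=2^{2-p}\sum_{j<n}\binom{2p-2}{j}.$$

For $\alpha\ge1$ its growth rate is $h=S(2\alpha-1)-\alpha\log2$, whereas $\tilde h=S(\alpha)-(\alpha-1)\log2$. The zeros are $\alpha_*\approx4.544$ and $\tilde\alpha\approx4.864$. At $\alpha=4.7$ the count decays exponentially ($h\approx-0.072$), although the extrapolation grows ($\tilde h\approx0.082$).

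The error has the same sign for all coefficients of the form (2). Write $\Theta(t)=\theta_0\prod_j(1+c_jt)$, with $c_j\ge0$ and $c=\sum_jc_j=\theta_1/\theta_0$. Then

$$\theta_0(1+ct)\le\Theta(t)\le\theta_0e^{ct}.$$

Insert the upper bound in Eq. (6) at $t=1/(c\alpha)$, and use $S(\alpha)>1+\log\alpha$. Insert the lower bound and minimize over all $t>0$. The results are

$$\begin{aligned}h(\alpha)&<\tilde h(\alpha)&&(\alpha\ge1/c),\\ h(\alpha)&\ge\tilde h(\alpha)-S(\alpha)+S(\alpha-1)&&(\alpha>1).\end{aligned}\tag{13}$$

Since $m(1)=\sum_jc_j/(1+c_j)\le c$, the first line applies at $\alpha_*$ and gives $\tilde h(\alpha_*)>0$. As $\tilde h\to-\infty$ at large load, it follows that $\tilde\alpha>\alpha_*$. The second line gives $\tilde h-h<1/(\alpha-1)$, so the extrapolated rate is accurate at large load.

The qualitative phase diagram of Ref. [5] is unchanged. For doublets and $t<1$, the quantity $\Theta(t)=t+t^2+\psi_2(1-t^2)$ increases with $\rho$, so $\alpha_*$ increases too, by Eq. (6). Moreover, Eq. (13) gives $h(\alpha)\ge S(\alpha-1)+(\alpha-1)\log\psi_2$. For any fixed $\alpha>1$ this is positive when $\rho$ is close to $1$, so $\alpha_*\to\infty$ as $\rho\to1$.

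***Geometric origin of the recurrence—*** Reference [5] takes Eq. (1) as a mean-field input. We now derive it, so that the theorem applies to the ensemble itself.

For $A\subseteq\{1,\dots,k\}$, let $E_A$ be the span of $\{\xi_a\}_{a\in A}$ and $D_A$ the cone of their nonnegative combinations. Both are $\{0\}$ if $A$ is empty. With independent standard Gaussian vectors $y\in E_A$ and $w\in E_A^\perp$, define

$$\omega_A=\Pr\big[y\in D_A,\ \ w\cdot\xi_b>0\ \ \forall b\notin A\big],\qquad \Theta(x)=2\sum_A\omega_A\,x^{\dim E_A}.\tag{14}$$

These quantities depend on the overlaps but not on $n$.

**Proposition.** *The mean number of admissible dichotomies is exactly*

$$C_{n,p}=[x^{n-1}]\,\frac{2\,\Theta(x)^p}{1-x^2}.\tag{15}$$

The numbers $\theta_l/2$ are the conic intrinsic volumes of the cone generated by the multiplet, and Eq. (15) can also be deduced from the iterated kinematic formula of integral geometry [12]. We give a direct proof. Its averaging step is due to Amelunxen and Lotz [13] (see also Ref. [14]), and its use of sign symmetry goes back to Wendel [15].

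*Proof.* Fix a subspace $L$ of dimension $d\le n$. Let

$$K=\{w\in L:\ w\cdot\xi^\mu_a>0\ \ \forall\mu,a\},$$

and define $\bar K$ in the same way with weak inequalities. The probability $P_d$ that $K$ is nonempty does not depend on the choice of $L$, and $P_0=0$. Since $-Q_\mu$ has the law of $Q_\mu$, all labellings are equally likely to be admissible, and $C_{n,p}=2^pP_n$.

The *pattern* of a point $w\in\bar K$ is the list of sets $A_\mu=\{a:w\cdot\xi_a^\mu=0\}$. For any fixed list, put

$$E_\mu=Q_\mu E_{A_\mu},\qquad r=\sum_\mu\dim E_\mu,\qquad M=L^\perp+E_1+\dots+E_p .$$

The $E_\mu$ are distributed as spans of independent Gaussian vectors. Almost surely, for all lists, the sum defining $M$ is therefore direct if $r<d$ and equals $\mathbb R^n$ if $r\ge d$. A point of $\bar K$ is orthogonal to the space $M$ of its pattern, so nonzero points have $r<d$.

Let $d\ge1$, let $g$ be an independent standard Gaussian vector in $\mathbb R^n$, and let $w^*$ be the point of $\bar K$ nearest to $g$. We compute $\Pr[w^*\ne0]$ in two ways.

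First, fix a list with $r<d$. There is a unique decomposition

$$g=w+u-\sum_\mu y_\mu,\qquad w\in M^\perp,\quad u\in L^\perp,\quad y_\mu\in E_\mu .$$

Almost surely $w\ne0$, and $y_\mu\ne0$ whenever $A_\mu$ is nonempty. The Kuhn-Tucker conditions say that a point $w'\in\bar K$ with this pattern is nearest to $g$ exactly when $w'-g\in L^\perp+\sum_\mu Q_\mu D_{A_\mu}$. Uniqueness of the decomposition then forces $w'=w$. So $w^*$ has this pattern exactly when, for every $\mu$,

$$Q_\mu^{-1}y_\mu\in D_{A_\mu},\qquad (Q_\mu^{-1}w)\cdot\xi_b>0\quad\forall b\notin A_\mu .$$

Multiply each $Q_\mu$ on the right by an independent uniform element of $O(E_{A_\mu})\times O(E_{A_\mu}^\perp)$. This preserves the law of the data. It leaves every $E_\mu$ unchanged, and hence also $w$ and the $y_\mu$. It gives the vectors $Q_\mu^{-1}y_\mu\in E_{A_\mu}$ and $Q_\mu^{-1}w\in E_{A_\mu}^\perp$ independent uniform directions. The pattern thus has probability $\prod_\mu\omega_{A_\mu}$. Summing over lists with $r<d$,

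$$\Pr[w^*\ne0]=2^{-p}\sum_{j<d}[x^j]\,\Theta(x)^p .\tag{16}$$

Second, $w^*\neq0$ exactly when $g\cdot w>0$ for some $w\in\bar K$. Such a $w$ can be moved into $K$. Indeed, the sum $M$ of its pattern is direct, and each multiplet lies in an open half-space. So there is a vector $z$, orthogonal to $L^\perp$, with $z\cdot\xi_a^\mu>0$ for all $\mu$ and all $a\in A_\mu$. For small $\varepsilon>0$, the point $w+\varepsilon z$ lies in $K$ and still has a positive product with $g$.

Now $K$ is a convex cone, open in $L$, so its image under $w\mapsto g\cdot w$ is almost surely empty, an open half-line, or $\mathbb R$. The image is nonempty with probability $P_d$. It is $\mathbb R$ exactly when $K$ meets $L\cap g^\perp$, which has probability $P_{d-1}$. The two half-lines are equally likely, by the symmetry $g\to-g$. Hence

$$\Pr[w^*\ne0]=\tfrac12\,(P_d+P_{d-1}).\tag{17}$$

Equations (16) and (17) say that $(1+x)\sum_{d=1}^n2^pP_d\,x^{d-1}$ agrees with $2\Theta^p/(1-x)$ through order $x^{n-1}$. Dividing by $1+x$ gives Eq. (15). ∎

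When $n$ is too small to contain the multiplet, take Eq. (15) as the definition of $C_{n,p}$. Then Eq. (1) holds with $B=2\Theta/(1-x^2)$, and the conditions (3) are checked as follows.

- The coefficient $\theta_0$ is the probability that a random hyperplane does not split the multiplet. It is positive, and it is less than $1$ unless all the points coincide.
- The cone generated by the multiplet is pointed, so some supporting hyperplane meets it in a single ray. The set $A$ of points on that ray has $\omega_A>0$, so $\theta_1>0$.
- For $p=1$ and $d=n>k$, the cone $\bar K$ contains a line, so $w^*\ne0$ almost surely. Equation (16) gives $\Theta(1)=2$.
- We have $b_i=2(\theta_i+\theta_{i-2}+\cdots)>0$. For $i\ge k$ this is the number of admissible dichotomies of one multiplet, which is $2$.

For doublets, Eq. (14) gives $(\theta_0,\theta_1,\theta_2)=(\psi_2,1,1-\psi_2)$, so the mean-field recurrence of Ref. [4] is exact. For $k\ge3$ the polynomials (2) and (14) need not coincide, and the theorem covers both.

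***Discussion—*** The capacity and the data driven transition are two properties of the same walk, which takes one step per multiplet. The capacity is the load at which the unbiased walk typically reaches the dimension $n$. The second critical load is where the probability of staying below $n$ becomes small enough to cancel the $2^p$ available labellings. The first depends only on the mean step. The second involves the whole step distribution, which explains why $\theta_0$ and $\theta_1$ suffice at fixed dimension but not in the thermodynamic limit.

Like the entropy of Ref. [5], the theorem concerns the mean number of dichotomies. With the exact coefficients (14), Markov's inequality shows that above $\alpha_*$ an admissible dichotomy exists only with exponentially small probability. Below $\alpha_*$, a large mean does not by itself make a typical sample satisfiable. That question and its analogue for margin classifiers have been studied through annealed and replica estimates of synaptic volumes [5,6,8], and we make no claim about them.

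---

[1] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[2] E. Gardner, Europhys. Lett. **4**, 481 (1987).

[3] S. Chung, D. D. Lee, and H. Sompolinsky, Phys. Rev. X **8**, 031003 (2018).

[4] P. Rotondo, M. Cosentino Lagomarsino, and M. Gherardi, Phys. Rev. Research **2**, 023169 (2020); arXiv:1903.12021.

[5] P. Rotondo, M. Pastore, and M. Gherardi, Phys. Rev. Lett. **125**, 120601 (2020); arXiv:2005.09992. Comparisons refer to the arXiv version of May 2020.

[6] M. Pastore, P. Rotondo, V. Erba, and M. Gherardi, Phys. Rev. E **102**, 032119 (2020); arXiv:2005.10002.

[7] M. Gherardi, Entropy **23**, 305 (2021).

[8] M. Pastore, J. Stat. Mech. (2021) 113301; arXiv:2109.08502.

[9] K. Häberle and H. Bölcskei, arXiv:2607.01010 (2026).

[10] H. Cramér, Actualités Sci. Indust. **736**, 5 (1938).

[11] R. R. Bahadur and R. Ranga Rao, Ann. Math. Statist. **31**, 1015 (1960).

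[12] M. B. McCoy and J. A. Tropp, arXiv:1309.7478 (2013), Facts C.4 and C.5.

[13] D. Amelunxen and M. Lotz, Discrete Comput. Geom. **58**, 371 (2017); arXiv:1512.06033.

[14] R. Schneider, arXiv:1706.03571 (2017).

[15] J. G. Wendel, Math. Scand. **11**, 109 (1962).
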